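# A Complexity Dichotomy for Sugeno Assignment Problems over Minor-Closed Classes of k-Minitive Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the search for an assignment that maximizes a Sugeno integral of qualitative utilities. Drissi Oudghiri, Perny, Spanjaard and Hachimi proved this problem NP-hard for general capacities and left the case of $k$-minitive capacities open. We strengthen their theorem into a dichotomy. At each level of the scale, a capacity determines which groups of agents may be left dissatisfied. Fix $k$ and consider the $k$-minitive capacities whose levels lie in a given class, closed under restriction and matroid-style contraction. The problem is polynomial if the class omits some disjoint union of three-vertex paths. Otherwise it is NP-hard, even on a scale with two grades. In particular, it is NP-hard for 2-minitive capacities. The algorithm rests on a structure theorem: an independence system with circuits of bounded size that excludes a fixed union of three-vertex paths as a minor is a union of polynomially many matroids.

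## 1 INTRODUCTION

When items are allocated to agents, the available preference information often consists of grades on an ordinal scale $\mathbb L$. Formally, there are $n$ agents, $n$ items, and a utility $u_{ij}\in\mathbb L$ of item $j$ for agent $i$. A one-to-one assignment $x$ yields the vector $u(x)=(u_{1x_1},\dots,u_{nx_n})$. Since grades cannot be added, Drissi Oudghiri et al. [4] proposed to maximize the Sugeno integral $S_v(u(x))$, where the capacity $v$ weights the coalitions of agents.

They gave polynomial algorithms for minitive, symmetric and $k$-maxitive capacities, and proved NP-hardness in general. For $k$-minitive capacities, which are described by the vetoes of coalitions of at most $k$ agents, they gave a compact integer program but did not settle the complexity. The next example shows that the answer depends on the pattern of the vetoes.

**Example 1** *The agents form teams $\{a,b,c\}$, and an assignment receives the grade of its worst team. Here are two ways of grading a team:*
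$$\operatorname{median}(y_a,y_b,y_c)\qquad\text{and}\qquad \max\{y_c,\min\{y_a,y_b\}\}.$$
*Both define 2-minitive capacities. Under the first rule, any two teammates have a veto. Under the second, only $\{a,c\}$ and $\{b,c\}$ have one, and these pairs form a path $P_3$. We shall see that the first rule can be optimized in polynomial time, whereas the second leads to an NP-hard problem.*

For every fixed $k$, we show that the second rule is the only source of hardness in minor-closed classes of $k$-minitive capacities, in the sense defined in Section 2. The main step is to write the family of groups that may be left dissatisfied as a union of polynomially many matroids. Decompositions into matroids were studied by Benzaken and Hammer [1] and by Conforti and Laurent [2]. The closest polynomial bounds that we know are of two kinds:

– *Graphs.* Lozin and Mosca [12] for $t=2$, and Lozin [11] for all $t$, considered graphs with no induced union of $t$ paths $P_3$. They showed that the stable sets are covered by polynomially many induced disjoint unions of cliques; a full proof is given by Galby et al. [10]. This yields the case $k=2$ of our structure theorem. We borrow the idea of introducing the elements one by one, which goes back to Farber [7].

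– *Hypergraphs.* Yolov [17] proved that a hypergraph with edges of bounded size and no large matching as a clutter minor has polynomially many maximal independent sets. This hypothesis rules out the median in Example 1. Our recursion on contracted systems and our random selection in Lemma 2 are inspired by his proof.

The argument for graphs deletes the neighbours of a path, so that any path found later is independent of it. Larger vetoes cannot be handled in this way, because eliminating agents creates new vetoes among the others, and hence new paths. Our main technical result, Proposition 3, bounds the number of times this can happen.

A related problem, finding a stable set of a graph that is also independent in a matroid, was studied by Fomin et al. [9], mainly from the parameterized viewpoint.

Section 2 gives the definitions and states the dichotomy. Section 3 treats the polynomial cases, and Section 4 shows that all other cases are NP-hard.

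## 2 THE SUGENO INTEGRAL AND ITS LEVELS

The scale $\mathbb L$ is finite and linearly ordered by $\preceq$, with extreme grades $\bot$ and $\top$. We write $[n]=\{1,\dots,n\}$, $X+e=X\cup\{e\}$ and $X-e=X\setminus\{e\}$.

**Definition 1** *A capacity is a nondecreasing function $v:2^{[n]}\to\mathbb L$ with $v(\emptyset)=\bot$ and $v([n])=\top$. The Sugeno integral [15] of $y\in\mathbb L^n$ is*
$$S_v(y)=\max_{\lambda\in\mathbb L}\ \min\{\lambda,\ v(\{i:y_i\succeq\lambda\})\}.$$

**Definition 2** *The co-Möbius mass $\overline m(A)$ equals $v([n]\setminus A)$ if $v([n]\setminus A)\prec v(([n]\setminus A)+i)$ for all $i\in A$, and equals $\top$ otherwise. The capacity is $k$-minitive if $\overline m(A)=\top$ whenever $|A|>k$.*

Such a capacity is given as input by its masses on sets of size at most $k$. Throughout, $k\ge2$.

**Remark 1** *This is Definition 6 of [4], except that we also admit orders below $k$. We do not use the characterization in Proposition 3 of [4], whose condition is strictly stronger. For instance, for $n\geq 2$, the two-valued capacity with $v(B)=\top$ iff $1\in B$ is 1-minitive, although $v([n]-2)\neq\bot$.*

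A *system* on a finite set $V$ is a nonempty family $H$ of subsets of $V$ closed under taking subsets. Its members are *independent*, and the minimal dependent sets are its *circuits*. It is *$k$-bounded* if every circuit has at most $k$ elements. It is a *matroid* if, whenever $X,Y\in H$ and $|X|<|Y|$, some $e\in Y\setminus X$ satisfies $X+e\in H$. Equivalently, for any two distinct circuits $C,C'$ and any $e\in C\cap C'$, the set $(C\cup C')-e$ is dependent. We use elementary matroid theory as in [13]. The *direct sum* $\bigoplus_i Q_i$ of systems on disjoint sets consists of all unions of one member of each $Q_i$.

For $\lambda\succ\bot$, the *level* $\lambda$ of $v$ is the system
$$H^\lambda=\{X\subseteq[n]: v([n]\setminus X)\succeq\lambda\}.$$
Its circuits are the minimal coalitions that can veto the grade $\lambda$.

**Proposition 1** *We have $S_v(y)\succeq\lambda$ iff $\{i:y_i\prec\lambda\}\in H^\lambda$. The circuits of $H^\lambda$ are the minimal sets $A$ with $\overline m(A)\prec\lambda$. The capacity is $k$-minitive iff all its levels are $k$-bounded.*

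**Proof** By monotonicity, $S_v(y)\succeq\lambda$ iff $v(\{i:y_i\succeq\lambda\})\succeq\lambda$, which is the first claim. A circuit $A$ of $H^\lambda$ satisfies $\overline m(A)=v([n]\setminus A)\prec\lambda$, and any set with $\overline m(A)\prec\lambda$ is dependent. This gives the second claim and one direction of the third. Finally, if $\overline m(A)\ne\top$, then $A$ is a circuit of the level $\lambda=\min_{i\in A}v(([n]\setminus A)+i)$. ■

We consider two ways of removing agents.

**Definition 3** *The restriction of $H$ to $S\subseteq V$ is $H|S=\{X\in H:X\subseteq S\}$. The contraction of $W\subseteq V$ is the system*
$$H/W=\{X\subseteq V\setminus W:\ X\cup Y\in H\text{ for all }Y\in H|W\}.$$
*A minor of $H$ is a system obtained by a sequence of these operations. A class is minor-closed if it is closed under isomorphism and under taking minors.*

In a restriction, the departing agents are known to be satisfied. In a contraction, we only know that they do not raise a veto by themselves.

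The circuits of $H/W$ are the minimal nonempty sets $C\setminus W$, where $C$ is a circuit of $H$. Indeed, $C\cap W$ is independent exactly when $C\not\subseteq W$. Thus contraction acts on circuits as Dempster's conditioning acts on focal sets [14], and on matroids it is the usual contraction. It also follows that minors of $k$-bounded systems are $k$-bounded.

If $W\in H$, then $H/W=\{X\subseteq V\setminus W:X\cup W\in H\}$. For disjoint $S$ and $W$, the definition gives
$$(H/W)|S=(H|(S\cup W))/W.\tag{1}$$

Let $P_3$ be the system on $\{a,b,c\}$ with circuits $\{a,c\}$ and $\{b,c\}$, and let $tP_3$ be the direct sum of $t$ copies. We can now state the main result.

**Theorem 1** *Fix $k$ and a minor-closed class $\mathcal C$ of $k$-bounded systems. Consider the maximization of $S_v(u(x))$ for capacities whose levels all belong to $\mathcal C$.*

*(i) If $tP_3\notin\mathcal C$ for some $t$, an optimal assignment can be found in time polynomial in $n$ and $|\mathbb L|$.*

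*(ii) Otherwise the problem is NP-hard, even if $|\mathbb L|=2$.*

**Example 2** *The $k$-bounded matroids form a minor-closed class that omits $P_3$. This covers the median rule of Example 1.*

*For $k=2$, view a system as a graph on the elements $e$ with $\{e\}$ independent, whose edges are the circuits of size two. Both minor operations replace this graph by an induced subgraph. Theorem 1 therefore classifies every hereditary class of veto graphs.*

## 3 POLYNOMIAL CASES

### 3.1 Unions of matroids

We start with the reason for decomposing a level into matroids.

**Proposition 2** *Suppose that each level is given as the union of a list of matroids with polynomial independence tests. Then an optimal assignment can be found in time polynomial in $n$, $|\mathbb L|$ and the lengths of the lists.*

**Proof** Fix $\lambda\succ\bot$. Let $N$ consist of the sets of agents that can be matched to distinct items of utility at least $\lambda$. Every matching extends to an assignment. By Proposition 1, the value $\lambda$ can therefore be reached iff $[n]$ splits into a member of $N$ and a member of $H^\lambda$.

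Edmonds and Fulkerson [5] showed that $N$ is a matroid, and that a partition of the ground set into independent sets of two given matroids can be found in polynomial time if one exists. We apply this to $N$ and each matroid of the list, and keep the largest successful $\lambda$. If there is none, every assignment is optimal. ■

Theorem 1(i) follows from Propositions 1 and 2 and the next result, whose proof occupies the rest of this section.

**Theorem 2** *For all $k,t$ there is a constant $c$ such that every $k$-bounded system on $n\ge2$ elements with no $tP_3$ minor is the union of at most $n^c$ $k$-bounded matroids. Their circuits can be computed from those of the system in time $O(n^c)$.*

### 3.2 Chains of contractions

Our algorithm repeatedly contracts small sets on which the system is not a matroid. We first bound the number of such contractions. The following observation is standard.

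**Lemma 1** *A direct sum of $t$ systems, none of which is a matroid, has a $tP_3$ minor.*

**Proof** In one summand, choose $X,Y$ violating the augmentation axiom, with $|X|<|Y|$ and $|X\setminus Y|$ minimum. There is an element $c\in X\setminus Y$. By minimality, $X-c$ can be augmented twice from $Y$, say by $a,b\in Y\setminus X$. Since $X+a$ and $X+b$ are dependent, contracting $X-c$ and restricting to $\{a,b,c\}$ gives $P_3$. Do this in every summand. ■

The next lemma allows the summands to interact.

**Lemma 2** *For all $k,s,t$ there is an integer $m$ with the following property. Let $G$ be a $k$-bounded system, and let $U_1,\dots,U_m$ be disjoint subsets of its ground set, each of size at most $s$. Let $Q_i$ be a system on $U_i$, with $\bigoplus_iQ_i\subseteq G$. Suppose that for no $i$ is there a $k$-bounded matroid $M$ on $U_i$ with $Q_i\subseteq M\subseteq G|U_i$. Then $G$ has a $tP_3$ minor.*

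**Proof** The *gap* of $i$ is the number of members of $G|U_i$ outside $Q_i$; it is at most $2^s$. Put
$$m_0=t,\qquad m_g=t+m_{g-1}+2^{k(s+1)}m_{g-1}.$$
We prove by induction on $g$ that $m_g$ indices suffice when all gaps are at most $g$. Note that the hypothesis on matroids persists when $Q_i$ grows or $G|U_i$ shrinks.

Suppose that $t$ indices have gap zero. The restriction of $G$ to the union of their sets $U_i$ is the direct sum of their systems $Q_i$. Each of these equals $G|U_i$, so it is $k$-bounded and hence not a matroid. Lemma 1 applies. This covers $g=0$.

Otherwise, discard the indices of gap zero. For each remaining $i$, choose a minimal member $S_i$ of $(G|U_i)\setminus Q_i$. Adding $S_i$ to $Q_i$ gives a system. Scan the indices, and make this addition whenever the direct sum stays inside $G$. If at least $m_{g-1}$ additions succeed, apply the induction hypothesis to those indices.

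We may thus assume that at least $2^{k(s+1)}m_{g-1}$ additions fail. From now on, $Q_h$ denotes the system at the end of the scan. For each failed index $i$ there is $Y_i\in\bigoplus_{h\ne i}Q_h$ with $S_i\cup Y_i\notin G$. By passing to a circuit, we may take $|Y_i|<k$.

Treat the indices $h$ independently at random. With probability $1/2$, *keep* $h$ and set $Z_h=\emptyset$. Otherwise, choose $Z_h$ uniformly in $Q_h$. Then $Z=\bigcup_hZ_h$ belongs to $G$. Call a failed index $i$ *useful* if it is kept and $Y_i\subseteq Z$. This has probability at least
$$\tfrac12\,(2^{-s-1})^{k-1}\ge2^{-k(s+1)}.$$
Hence some outcome has at least $m_{g-1}$ useful indices.

The direct sum of their systems $Q_i$ is contained in $G/Z$. For each of them, $(G/Z)|U_i$ is contained in $G|U_i$ and does not contain $S_i$. Their gaps in $G/Z$ are therefore at most $g-1$, and the induction hypothesis applies. ■

We also need a theorem of Seymour (see [3, Theorem 5.5]): *if $Z$ is a longest circuit of a connected matroid $M$, then every circuit of $M/Z$ has fewer than $|Z|$ elements.*

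Given a matroid $M$ and a system $Q$, a *trail* of length $r$ is a sequence of distinct elements $e_0,\dots,e_r$, together with circuits $C_1,\dots,C_r$ of $M$, such that
$$e_{i-1},e_i\in C_i\quad\text{and}\quad C_i-e_{i-1}\in Q\qquad(1\le i\le r).$$

**Lemma 3** *For all $k,s$ there is an integer $\ell$ with the following property. Let $Q$ be a direct sum of systems on sets of size at most $s$, and let $M\supseteq Q$ be a $k$-bounded matroid on the same ground set. Then every trail has length at most $\ell$.*

**Proof** The *nullity* of a set is its size minus its rank. We prove a more general bound $L(p,\nu)$, for $1\le p\le k$ and $\nu\ge0$. It applies to every $p$-bounded matroid $M$ on a subset $E$ of the ground set of $Q$ in which all members of $Q|E$ have nullity at most $\nu$. We then take $\ell=L(k,0)$.

Clearly we may take $L(1,\nu)=0$. Let $p\ge2$ and consider a trail of positive length. Its circuits lie in one connected component, so we may assume that $M$ is connected. Let $Z$ be a longest circuit. By Seymour's theorem, $M/Z$ is $(p-1)$-bounded. The members of $Q|(E\setminus Z)$ have nullity at most $\nu+k$ in $M/Z$.

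For each $i\geq 1$ with $e_i\notin Z$, the element $e_i$ is spanned in $M/Z$ by $(C_i\setminus Z)-e_i$. Choose a circuit $C'_i$ of $M/Z$ with $e_i\in C_i'\subseteq C_i\setminus Z$. Call $i$ *broken* if $e_i\in Z$, or if $e_i\notin Z$ and $e_{i-1}\notin C'_i$. At most $k$ indices are of the first kind. Let $b$ be the number of the second kind; for these, $C_i'\in Q$.

Choose a uniformly random member $A$ of $Q|(E\setminus Z)$. It contains any given such $C'_i$ with probability at least $2^{-sk}$. So, for some $A$, at least $b2^{-sk}$ distinct elements $e_i$ lie in circuits of $(M/Z)|A$. All these elements belong to the fundamental circuits of a fixed basis of $(M/Z)|A$. There are at most $\nu+k$ such circuits, each of size at most $k$. Thus $b\le k(\nu+k)2^{sk}$.

The total number of broken indices is at most $\beta=k+k(\nu+k)2^{sk}$. Each run of consecutive unbroken indices gives a trail in $M/Z$. We may therefore take
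$$L(p,\nu)=\beta+(\beta+1)L(p-1,\nu+k).\qquad■$$

**Proposition 3** *For all $k,s,t$ there is an integer $d$ with the following property. Let $H_0$ be $k$-bounded with no $tP_3$ minor, and let $H_j=H_{j-1}/W_j$ for $1\le j\le r$, where $|W_j|\le s$. Then at most $d$ of the systems $Q_j=H_{j-1}|W_j$ are not matroids.*

**Proof** Call the sets $W_j$ *blocks*. For $X$ in the ground set of $H_j$, induction on $j$ gives
$$X\in H_j\iff X\cup Y\in H_0\ \text{ for all }Y\in Q_1\oplus\dots\oplus Q_j.\tag{2}$$
Taking $X=\emptyset$ shows that $\bigoplus_jQ_j\subseteq H_0$. Hence $\bigoplus_{j>i}Q_j\subseteq H_i$ for every $i$.

For each $X\subseteq W_j$ outside $Q_j$, use (2) to fix a *witness* $Y(X)\in\bigoplus_{i<j}Q_i$ with $X\cup Y(X)\notin H_0$. We may take $|Y(X)|<k$. Draw an arc from $j$ to $i$ if one of the witnesses for $W_j$ meets $W_i$. Arcs lead to smaller indices, and outdegrees are at most $k2^s$.

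Let $\ell$ be given by Lemma 3. Let $R(j)$ be the set of indices reachable from $j$ by at most $\ell+1$ arcs. Its size is at most a constant $\sigma=\sigma(k,s)$, and its largest element is $j$. Let $m$ be given by Lemma 2 for $k,\sigma s,t$.

By the sunflower lemma [6], any sufficiently large family of distinct sets of size at most $\sigma$ contains $m+1$ sets whose pairwise intersections are all equal. Choose $d$ so that more than $d$ sets suffice, and suppose that more than $d$ systems $Q_j$ are not matroids. Take such a sunflower among their sets $R(j)$. Let $h$ be the largest index in the common intersection, or $0$ if it is empty. All the selected indices $j$ are at least $h$, so $m$ of them exceed $h$. For these, put
$$U_j=\bigcup_{i\in R(j),\,i>h}W_i,\qquad \widehat Q_j=\bigoplus_{i\in R(j),\,i>h}Q_i.$$
The sets $U_j$ are disjoint and have size at most $\sigma s$, and the direct sum of the $\widehat Q_j$ lies in $H_h$. Lemma 2 will give a $tP_3$ minor of $H_h$, and hence a contradiction, once we prove the following claim.

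*Claim. For each of these $j$, no $k$-bounded matroid $M$ on $U_j$ satisfies $\widehat Q_j\subseteq M\subseteq H_h|U_j$.*

Suppose that $M$ does. Let $Y'(X)$ be the part of $Y(X)$ in blocks of index greater than $h$. Suppose that $i>h$ is reachable from $j$ by at most $\ell$ arcs, and that $X\subseteq W_i$ is outside $Q_i$. Then $Y'(X)\subseteq U_j$, and (2) gives
$$X\cup Y'(X)\notin M.\tag{3}$$

Since $Q_j$ is not a matroid, there are $B_j,B'\in Q_j$ with $|B_j|<|B'|$ and $B_j+e\notin Q_j$ for all $e\in B'\setminus B_j$. Mark the elements of $B'\setminus B_j$. Then process the blocks $W_i$ of $U_j$ in decreasing order of index:

– If $i<j$, let $B_i$ be a maximal member of $Q_i$ among those consisting of marked elements.

– For each marked $e\in W_i\setminus B_i$, we have $B_i+e\notin Q_i$. The set $B_i\cup Y'(B_i+e)$ belongs to $\widehat Q_j$, hence to $M$. By (3), adding $e$ creates a circuit $C_e$ of $M$ through $e$. Mark the elements of $C_e$ that lie in blocks of smaller index.

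To justify the use of (3), observe that $C_e-e\in\widehat Q_j$. By induction, every marked element is therefore the end of a trail for $M$ and $\widehat Q_j$ that starts in $W_j$ and follows arcs between blocks. By Lemma 3, this trail has length at most $\ell$, as required.

Let $B\in\widehat Q_j$ be the union of the sets $B_i$. For a marked element $e\notin B$, the set $C_e-e$ consists of elements of $B$ and of marked elements in blocks of smaller index. Induction on increasing indices shows that $B$ spans every marked element in $M$. Thus $B$ spans $(B\setminus B_j)\cup B'$. This set belongs to $\widehat Q_j\subseteq M$ and is larger than $B$, which is impossible in a matroid. The claim follows. ■

### 3.3 The matroid around a smooth set

In this subsection, $H$ is any $k$-bounded system on $V$. Put
$$q=k^{k+2},\qquad w=2k+k4^k.$$

A set $Y$ can be *inserted* in $I\in H$ if some $J\in H$ satisfies $Y\subseteq J\subseteq Y\cup I$ and $|J|\ge|I|$. Equivalently, $(I\cup Y)\setminus F$ is independent for some $F\subseteq I\setminus Y$ with $|F|\le|Y\setminus I|$. This depends only on $H|(Y\cup I)$.

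**Definition 4** *For $I\in H$, the system $H[I]$ consists of the sets $X\subseteq V$ such that every $Y\subseteq X$ with $|Y|\le k$ can be inserted in $I$.*

This system is $k$-bounded, and $I\in H[I]\subseteq H$. The augmentation axiom gives:
$$\text{if }M\subseteq H\text{ is a matroid and }X,Z\in M,\text{ then }X\in H[Z].\tag{4}$$

**Lemma 4** *Let $I\in H$. If $X\in H[Z]$ for every $Z\subseteq I$ with $|Z|\le q$, then $X\in H[I]$.*

**Proof** Suppose that $Y$, of size at most $k$, cannot be inserted in $I$. Put $r=|Y\setminus I|$. Build a search tree whose nodes are labelled by sets $F\subseteq I\setminus Y$ of size at most $r$, starting from $\emptyset$. At node $F$, choose a circuit $C_F\subseteq(I\cup Y)\setminus F$. If $|F|<r$, create a child $F+e$ for each $e\in C_F\setminus Y$.

The tree has fewer than $k^{k+1}$ nodes. Let $Z$ be the intersection of $I$ with the union of $Y$ and all the chosen circuits. Then $|Z|\le q$ and $|Y\setminus Z|=r$.

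Take any $F^*\subseteq Z\setminus Y$ of size at most $r$, and a deepest node $F\subseteq F^*$. The circuit $C_F$ avoids $F^*$, since otherwise $F$ would have a child contained in $F^*$. So $(Z\cup Y)\setminus F^*$ is dependent, and $Y$ cannot be inserted in $Z$. ■

For $I\in H$ and $W\subseteq V$, write
$$H_{I,W}=(H/(I\setminus W))|W=\{Y\subseteq W:Y\cup(I\setminus W)\in H\}.$$

**Definition 5** *A set $I\in H$ is smooth if $H_{I,W}$ is a matroid for every $W$ with $|W|\le w$.*

**Lemma 5** *If $I$ is smooth, then $H[I]$ is a matroid, and $H[I-e]\subseteq H[I]$ for every $e\in I$.*

**Proof** If $|W|\le w$, every $Y\in H_{I,W}$ can be inserted in $I$. Indeed, augment $Y$ from $I\cap W$ in this matroid until its size is at least $|I\cap W|$, and then add $I\setminus W$.

Suppose that $|Y|\le k$ and that $Y$ can be inserted in $I-e$ by removing $F$. Then $Y\in H_{I,W}$ for $W=Y\cup F\cup\{e\}$, which has size at most $2k+1\leq w$. This proves the inclusion.

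Now let $|S|\le2k$. For each $Y\in H[I]|S$ with $|Y|\le k$, choose a set $F_Y$, of size at most $k$, whose removal inserts $Y$ in $I$. Let $W$ be the union of $S$ and these sets, so that $|W|\le w$. Every such $Y$ belongs to $H_{I,W}$. Conversely, $H_{I,W}\subseteq H[I]$ by the first paragraph. As both systems are $k$-bounded, $H[I]|S=H_{I,W}|S$, which is a matroid.

Any two circuits of $H[I]$ lie in such a set $S$. Hence $H[I]$ satisfies the circuit axiom. ■

The sets that are not smooth will be handled recursively.

**Definition 6** *A step in $H$ is a triple $(D,W,T)$ such that:*

– *$D\in H$ and $|D|\le k2^w$;*

– *$W\subseteq V\setminus D$, $|W|\le w$, and $(H/D)|W$ is not a matroid;*

– *$T\in(H/D)|W$.*

*Its residual system is $H'=(H/D)/W$, and its fixed set is $K=D\cup T$. It fits $I$ if $K\subseteq I$ and $I\setminus K\in H'$.*

By the definition of contraction,
$$X\in H'\ \Longrightarrow\ X\cup K\in H.\tag{5}$$

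**Lemma 6** *If $I\in H$ is not smooth, then some step fits $I$.*

**Proof** Choose $W$ of size at most $w$ such that $H_{I,W}$ is not a matroid. For each $X\subseteq W$ outside $H_{I,W}$, choose a circuit in $X\cup(I\setminus W)$. Let $D\subseteq I\setminus W$ collect the elements of these circuits outside $W$. Then $|D|\le k2^w$ and $(H/D)|W=H_{I,W}$.

Take $T=I\cap W$. Every $Y\in(H/D)|W$ satisfies $Y\cup(I\setminus W)\in H$. This says that $I\setminus(D\cup T)\in(H/D)/W$. ■

### 3.4 Computing the matroids

There may be exponentially many smooth sets, so we need to find the matroids $H[I]$ without listing the sets $I$.

A family $\mathcal F$ of independent sets of size at most $q$ is *coherent* if $X\in H[Z]$ for all $X,Z\in\mathcal F$. It *holds* $I$ if it contains every subset of $I$ of size at most $q$. In that case Lemma 4 gives
$$\mathcal F\ \subseteq\ \bigcap_{Z\in\mathcal F}H[Z]\ \subseteq\ H[I].\tag{6}$$

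**Proposition 4** *Fix $k,t$. Given a $k$-bounded system $H$ with no $tP_3$ minor, one can compute in polynomial time a list of coherent families, all containing $\emptyset$, such that each $I\in H$ is held by one of them.*

**Proof** Write $V=\{e_1,\dots,e_n\}$ and $V_i=\{e_1,\dots,e_i\}$. We use two operations.

*Completion from $i$.* Start with a coherent family of subsets of $V_i$. For $j=i+1,\dots,n$, scan the independent sets $X\subseteq V_j$ with $e_j\in X$ and $|X|\le q$. Add $X$ whenever the family stays coherent.

*Lifting.* Consider a step with residual system $H'$ and fixed set $K$. The lift of a coherent family $\mathcal F'$ of $H'$ is
$$\{X:|X|\le q,\ X\setminus K\in\mathcal F'\}.$$
Its members are independent by (5). To check coherence, take members $X,Z$ and a set $Y\subseteq X$ of size at most $k$. Let $J'\in H'$ witness the insertion of $Y\setminus K$ in $Z\setminus K$. Then $J'\cup(K\cap(Y\cup Z))$ witnesses the insertion of $Y$ in $Z$. Moreover, if $\mathcal F'$ holds $I\setminus K$, its lift holds $I$.

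The procedure outputs the completion of $\{\emptyset\}$ from $0$. In addition, for every $i\in[n]$ and every step in $H|V_i$, it calls itself on the residual system. It lifts each returned family and outputs its completion from $i$.

We prove correctness by induction on $n$. Let $I\in H$ and $I_j=I\cap V_j$. Let $i$ be the largest index such that $I_i$ is not smooth in $H|V_i$, or $0$ if there is none. One of the families completed from $i$ initially holds $I_i$. This is clear for $i=0$, and follows from Lemma 6 and the induction hypothesis otherwise.

Suppose that this family holds $I_{j-1}$ before stage $j>i$. If $e_j\notin I$, it already holds $I_j$. Otherwise put $G=H|V_j$, and consider the moment when a set $X\subseteq I_j$ is scanned. The set $I_j$ is smooth in $G$. By (6) and Lemma 5, the current family is contained in $G[I_{j-1}]\subseteq G[I_j]$. The latter system is a matroid contained in $H$, and it also contains $X$. By (4), adding $X$ preserves coherence. So the family holds $I_j$ after stage $j$, and it holds $I$ at the end.

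It remains to bound the running time. Consider a branch of the recursion with steps $(D_1,W_1,T_1),\dots,(D_r,W_r,T_r)$. By (1), the system at depth $j$ is a restriction of
$$H/D_1/W_1/\cdots/D_j/W_j.$$
In this chain of contractions, all the contracted sets have size at most $k2^w$. Just before $W_j$ is contracted, the restriction to $W_j$ is not a matroid. Proposition 3 therefore bounds $r$ by a constant depending only on $k$ and $t$.

Each call makes polynomially many recursive calls. A lift or a completion takes polynomial time, since it involves only sets of bounded size. The total time is thus polynomial. ■

**Proof of Theorem 2** We produce matroids in two ways.

– For each family $\mathcal F$ given by Proposition 4, form $M_{\mathcal F}=\bigcap_{Z\in\mathcal F}H[Z]$. This is a $k$-bounded system contained in $H$. List its circuits, test the circuit axiom, and output it if it is a matroid.

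– For each step in $H$, apply the whole construction recursively to the residual system. For each returned matroid $M'$, output $\{X\subseteq V:X\setminus K\in M'\}$, where $K$ is the fixed set. This is $M'$ with loops and coloops added, so it is a $k$-bounded matroid. It is contained in $H$ by (5).

We show by induction on $|V|$ that every $I\in H$ belongs to an output. If $I$ is not smooth, this follows from Lemma 6 and the second rule.

If $I$ is smooth, take a family $\mathcal F$ that holds it. By (6), $\mathcal F\subseteq M_{\mathcal F}\subseteq H[I]$. By Lemma 5, $H[I]$ is a matroid, so (4) gives $H[I]\subseteq H[Z]$ for every $Z\in\mathcal F$. Hence $M_{\mathcal F}=H[I]$. This matroid contains $I$ and is output by the first rule.

As in the previous proof, Proposition 3 bounds the depth of the recursion in terms of $k$ and $t$. The running time and the number of outputs are therefore polynomial. ■

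**Remark 2** *The algorithm does not need to know $t$. It is correct for every $k$-minitive capacity, and the excluded minor is used only to bound its running time.*

## 4 COMPLEXITY IN THE REMAINING CASES

If Theorem 1(i) does not apply, the class contains $tP_3$ for every $t$. Let $v_t$ be the capacity on $3t$ agents, with values in $\{\bot,\top\}$, whose only level is $tP_3$. It is 2-minitive and corresponds to the second rule of Example 1. The next result completes the proof of Theorem 1.

**Theorem 3** *Maximizing $S_v(u(x))$ is NP-hard, even if $|\mathbb L|=2$, the capacity is $v_{n/3}$, and each agent gives the grade $\top$ to at most two items.*

**Proof** We reduce from 3-SAT:

**Instance:** A formula in conjunctive normal form, with at most three literals per clause.

**Question:** Is the formula satisfiable?

We first split the variables in the usual way [16]. Replace the $r$ occurrences of a variable by new variables $z_1,\dots,z_r$, and add the clauses $\neg z_i\vee z_{i+1}$, with indices modulo $r$. This preserves satisfiability. Each new variable now occurs exactly three times, twice with one sign and once with the other. Let $t$ be the number of new variables. We build the following instance:

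– The agents are the $3t$ occurrences of literals.

– The circuits are the pairs of opposite occurrences of a variable. The resulting system is $tP_3$.

– A clause with $p$ literals contributes $p$ items. Of these, $p-1$ have utility $\top$ for the agents of the clause and $\bot$ for all others. The last one has utility $\bot$ for everybody.

Suppose that an assignment has value $\top$. Every clause has an agent of utility $\bot$. By Proposition 1, no two such agents are opposite occurrences of a variable. Making their literals true satisfies the formula.

Conversely, given a satisfying truth assignment, choose one true occurrence in each clause. Give it the last item of the clause, and give the remaining items to the other agents of the clause. The agents of utility $\bot$ contain no circuit, so the assignment has value $\top$. ■

The hardness proof of [4] encodes part of the formula in the capacity. Here the capacity depends only on the number of agents, up to relabelling.

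We end with two limits on possible improvements of Section 3.

**Proposition 5** *(i) The system $tP_3$ is not a union of fewer than $2^t$ matroids.*

*(ii) Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no algorithm running in time $f(t)\,n^{O(1)}$, with $f$ computable, for capacities whose levels have no $tP_3$ minor. This holds even for $k=|\mathbb L|=2$.*

**Proof** (i) There are $2^t$ maximal independent sets. Any two of them meet some copy of $P_3$ in $\{c\}$ and in $\{a,b\}$, respectively. By the augmentation axiom, no matroid contained in $tP_3$ contains both.

(ii) Given a graph partitioned into $t$ cliques, deciding whether it has a stable set of size $t$ is W[1]-hard; this is Multicolored Clique [8] in the complement graph. We may assume that the graph has an edge. Take its vertices as agents and its stable sets as the only level. All independent sets of all minors have size at most $t$, so there is no $tP_3$ minor. Let $n-t$ items have utility $\top$ for everybody, and the other $t$ utility $\bot$. The value $\top$ can be reached iff there is a stable set of size $t$. ■

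## 5 CONCLUSION

For every fixed $k$, we have classified the Sugeno assignment problem over all minor-closed classes of $k$-minitive capacities. Such a class omits some $tP_3$ exactly when its levels are unions of polynomially many matroids. Unless $\mathrm P=\mathrm{NP}$, these are also exactly the classes on which the problem is polynomial. Table 1 collects the results.

| Capacities | Complexity | Result |
|---|---|---|
| $k$-minitive, for any fixed $k\ge2$ (open in [4]) | NP-hard | Theorem 3 |
| levels in a class containing every $tP_3$ | NP-hard | Theorem 1(ii) |
| $k$-minitive, no $tP_3$ minor, $k$ and $t$ fixed | polynomial | Theorem 1(i) |
| 2-minitive, no $tP_3$ minor, parameter $t$ | W[1]-hard | Proposition 5 |

**Table 1:** Complexity of the Sugeno assignment problem.

Two questions remain. First, the exponent given by our proof is very large, and its true dependence on $k$ and $t$ is unknown. Second, Definition 3 allows the contraction of dependent sets, as is customary for matroids, whereas the clutter minors of [17] amount to contracting independent sets only. For $k=2$ the two notions give the same classification. For $k\ge3$, our theorem does not classify the classes closed only under this weaker operation and restriction.
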